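# Online Query Release with Analyst Privacy: Optimal Error for Adaptive Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private server can answer exponentially many linear queries by learning from the queries it has already seen. Its later answers may then disclose what earlier analysts asked. Hsu, Roth and Ullman (STOC 2013) gave an online mechanism that protects both the $n$ records and each query. It has error $\tilde O(n^{-2/5})$ and requires the queries to be fixed in advance. They asked whether error $\tilde O(n^{-1/2})$ is possible. In this paper, we show that it is, even for adaptively chosen linear queries. Our mechanism, cascaded noising before aggregation (CNbA), places a short chain of private learners between the database and the analysts, and calibrates each one to the number of times it is exposed. The analysis establishes three properties: 1) the records and each query are differentially private against colluding analysts; 2) the error is $\tilde O(n^{-1/2})$, which is optimal up to logarithmic factors even without query privacy; 3) the sample size depends only polylogarithmically on the number of queries and the size of the data universe. A single learner in the chain also gives a private online classifier with $\tilde O(\alpha^{-2})$ mistakes at margin $\alpha$.

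## I. Introduction

Sensitive datasets are increasingly shared by many analysts, who use them to train, tune and validate models. Much of this work consists of linear queries, i.e., averages of bounded functions over the records, and each query is usually chosen after seeing earlier answers. Differential privacy (DP) [2] is the standard way to protect the records during such an interaction.

The accuracy achievable under DP alone is well understood. The private multiplicative weights mechanism [3] answers adaptive linear queries with error $\tilde O(n^{-1/2})$, and the work in [4] showed that this rate cannot be improved. Here $\tilde O$ hides powers of the logarithms of $n$, the number of queries, the universe size and the inverse failure probabilities. Adaptive query release under data privacy remains an active subject [8].

The queries may be sensitive as well, since they reveal what an analyst is investigating. The work in [5] proved that a private mechanism without state can answer only about $n^2$ queries. Beyond that number, the answers given to one analyst must depend on the queries of others. The same work obtained error $\tilde O(n^{-1/4})$ while protecting the queries against any single analyst, a notion recently revisited in [7]. The work in [6] introduced *one-query-to-many-analyst privacy*, which protects a query even if all other analysts collude. It obtained error $\tilde O(n^{-1/2})$ when all queries are submitted together. The works in [9], [10] protect queries in classification. There a query has an exact label, whereas a private server can supply only an approximate answer.

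When queries must be answered as they arrive, however, the error in [6] rises to $\tilde O(n^{-2/5})$, and the sequence must be fixed in advance. The authors left open whether $\tilde O(n^{-1/2})$ can be achieved or the loss is necessary [6, Sec. 1.1]. We know of no later improvement, and of no mechanism with this protection that answers exponentially many adaptive linear queries.

In this paper, we settle the online problem for linear queries and remove the restriction on adaptivity. Our mechanism resembles, and takes its terminology from, a scheme of Wei *et al.* [1] in federated learning. They perturb contributions before aggregation and calibrate each link to its own number of *exposures*. A sensitive upload is exposed rarely, while a less sensitive aggregate can be exposed often. We count exposures along a chain. The database corrects a first learner, that learner corrects a second, and so on, so that each is exposed only when its successor makes a mistake. Up to logarithmic factors, a learner that aggregates batches of $B$ queries makes $B/\alpha^2$ mistakes at accuracy $\alpha$ but withstands $B^2/\alpha^2$ exposures. Hence $O(\log\log T)$ learners suffice for $T$ queries, while the database is exposed only $\tilde O(\alpha^{-2})$ times.

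Several ingredients are borrowed. Hiding queries by sampling from a multiplicative-weights hypothesis is due to [6], and training successive predictors on the queries themselves appears in [9]. Our learner combines tree aggregation [11], [12], multilevel Monte Carlo estimation [13], and a sum of learners restarted on dyadic intervals [14], [15]. We handle adaptivity by counting transcripts, as in [16], [17]. The data privacy proof is an instance of target charging [18].

Section II defines the problem. Section III presents CNbA and its privacy guarantees, and Section IV analyzes its accuracy. Section V gives the application to online classification, and Section VI concludes. The proofs are in the appendices, and Table I lists the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ D,\ n$ | Data universe, database, number of records |
| $T,\ q_t$ | Number of rounds, query in round $t$ |
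| $\alpha,\ \beta$ | Target error and its failure probability |
| $\epsilon_D,\ \epsilon_Q,\ \delta$ | Privacy parameters for records and queries |
| $\Lambda$ | A common bound on all logarithmic factors |
| $L$ | Number of learners (layers) |
| $V=2^J$ | Number of slots in a layer |
| $B_\ell,\ b_\ell$ | Batch size and sampling rate of layer $\ell$ |
| $\gamma$ | Margin of a mistake |

## II. Preliminaries

### A. Online Query Release

A server holds $D=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X$ is finite. A linear query is a function $q:\mathcal X\to[-1,1]$, with value $q(D)=\frac1n\sum_iq(x_i)$. Each round $t=1,\dots,T$ has two steps.

- **Step 1:** An analyst submits $q_t$, which may depend on earlier answers.
- **Step 2:** The server returns an answer to that analyst.

As in continual observation [11], the rounds are public time steps. The zero function stands for a round without a query. A mechanism is *$(\alpha,\beta)$-accurate* if, for every $D$ and every adaptive strategy, with probability at least $1-\beta$ it answers all $T$ queries with error at most $\alpha$.

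Let $\mathcal Y=\mathcal X\times\{\pm1\}$ and extend each query by $q(x,\pm1)=\pm q(x)$. We call functions of this form *odd*. For a signed measure $z$ on $\mathcal Y$, write $\langle q,z\rangle=\sum_yq(y)z(y)$. Then $q(D)=\langle q,\mu_D\rangle$, where $\mu_D$ is the empirical distribution of $D$ on $\mathcal X\times\{+1\}$.

Throughout, $\|\cdot\|$ is the supremum norm, and $\pi(h)$ is the distribution on $\mathcal Y$ proportional to $e^{h(y)}$. Note that $\langle f,\pi(0)\rangle=0$ for odd $f$.

### B. Threat Model

The server is trusted and its internal state is hidden. The analysts are represented by one adaptive, computationally unbounded adversary. When attacking a record, it chooses all queries and sees all answers.

When attacking a query, the adversary may also know $D$. In one round of its choice, it submits two queries $q^0,q^1$. The server receives $q^c$ for a secret bit $c$, and the answer in that round is withheld. The adversary chooses all other queries and sees their answers. This is the type of challenge game used in [9], [10].

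### C. Differential Privacy

Two distributions are *$(\epsilon,\delta)$-close* if the probability of every event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. It suffices that, in both orders, their log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$.

**Definition 1 (Data and query privacy):** A mechanism is *$(\epsilon_D,\delta)$-data private* if every adversary's views are $(\epsilon_D,\delta)$-close for databases that differ in one record. It is *$(\epsilon_Q,\delta)$-query private* if, for every $D$, every adversary's views in the challenge game are $(\epsilon_Q,\delta)$-close for $c=0$ and $c=1$.

Query privacy is the adaptive form of one-query-to-many-analyst privacy. Taking $q^0=0$ shows that it also hides whether a query was asked in a given round.

We use the standard *threshold test* [2]. A test with threshold $\theta$ draws $\zeta_0\sim\mathrm{Lap}(\sigma)$ once. Whenever it is fed a value $u$, it draws a fresh $\zeta\sim\mathrm{Lap}(\sigma)$ and *fires* if $u+\zeta\ge\theta+\zeta_0$. It is not used after firing.

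If two sequences of values differ by at most $\Delta$ in each entry, then the probabilities of any pattern of outcomes differ by a factor of at most
$$e^{3\Delta/\sigma}.\tag{1}$$
This follows by shifting $\zeta_0$ by $\Delta$ and the noise of the firing step, if there is one, by $2\Delta$.

## III. Query Release with Cascaded Noising

In this section, we construct one private learner, called a layer, and then connect several layers.

Let $\alpha,\epsilon_D,\epsilon_Q\in(0,1]$ and $\beta,\delta\in(0,1/2)$. For a sufficiently large absolute integer $C_0$, put
$$\Lambda=C_0\left\lceil\ln\frac{T|\mathcal X|}{\alpha\beta\delta}\right\rceil .$$
Let $L$ be the least positive integer with $2^{2^{L+1}}\ge T$, so that $2^L\le\max\{2,\log_2T\}$. Set
$$\gamma=\frac{\alpha}{3\cdot2^L},\qquad \kappa=8\Lambda^2,$$
and let $V=2^J$ be the least power of two with $V\ge256\kappa^2/\gamma^2$. Then $V=O(\Lambda^6/\alpha^2)$, and for large $C_0$,
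$$\max\Big\{2^L,\ J+1,\ \ln|\mathcal Y|+\tfrac12,\ \ln(1+10T/\gamma)\Big\}\le\Lambda .\tag{2}$$
All threshold tests use $\sigma=1/(16\Lambda)$.

### A. A Private Layer

A layer has integer parameters $B\ge8$ and $b\ge1$. In each round it receives an odd function $f$ with $\|f\|\le1$. A nonzero input represents a query on which its model was wrong. Inputs are collected in slots $1,\dots,V$, and $g_v$ is $1/B$ times the sum of the inputs in slot $v$.

The *dyadic intervals* are the sets $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,V\}$. A *left interval* $I$ is the left half of a dyadic interval, and $I^+$ denotes the corresponding right half. Write $h_I=\sum_{v\in I}g_v$. For a dyadic interval $W$, let $h_{W,<v}$ and $h_{W,<I}$ be the sums of $g_u$ over the slots $u\in W$ that precede $v$ and $I$, respectively.

During slot $v$, the layer would ideally predict with
$$z_v=\frac\gamma\kappa\sum_{W\ni v}\sqrt{|W|}\;\pi\!\left(\frac{h_{W,<v}}{\sqrt{|W|}}\right),\tag{3}$$
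which is a sum of multiplicative-weights learners, one for each dyadic interval containing $v$. To protect the inputs, we perturb the increments of (3) before aggregating them.

For a left interval $I$ and a dyadic interval $W\supsetneq I$, a *sample* $(\theta,y,y',\xi)$ is generated as follows.

1. Draw $\theta$ uniformly from $[0,1]$.
2. Draw $y,y'$ independently from $\pi\big((h_{W,<I}+\theta h_I)/\sqrt{|W|}\big)$.
3. Draw $\xi\in\{\pm1\}$ whose mean is $\dfrac{h_I(y)-h_I(y')}{8\kappa\sqrt{|I|}}$ clipped to $[-\frac12,\frac12]$.

Let $\mathbf e_y$ be the unit mass at $y$. Using $b|I|$ independent samples for each pair $(W,I)$, define
$$Z_{W,I}=\frac{8\gamma}{b\sqrt{|I|}}\sum_{i=1}^{b|I|}\xi_i\,\mathbf e_{y_i},\qquad
\tilde z_v=\sum_{I:\,v\in I^+}\ \sum_{W\supsetneq I}Z_{W,I}.\tag{4}$$
The *model* of the layer during slot $v$ is $\tilde z_v$.

> **Algorithm 1: Layer$(B,b)$**
>
> *Initialization:* Set $v=1$, and set $g_u=0$ and $c_u=0$ for all $u$. Give each slot a test with threshold $3/4$. Give each dyadic interval $I$ a separate test with threshold $\frac32\kappa\sqrt{|I|}$.
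>
> *On input $f$:*
> 1. Add $f/B$ to $g_v$. If $f\ne0$, add $1$ to $c_v$.
> 2. Feed $c_v/B$ to the test of slot $v$. If it does not fire, wait for the next input.
> 3. Slot $v$ is now *closed*. Feed $\|h_I\|$ to the test of every dyadic interval $I\ni v$.
> 4. Let $v'$ be the last slot of the largest interval that fires, or $v'=v$ if none fires. Slots $v+1,\dots,v'$ are *skipped* and remain zero.
> 5. Draw $Z_{W,I}$ for every left interval $I$ whose last slot is in $[v,v']$ and every $W\supsetneq I$.
> 6. Set $v=v'+1$. If $v>V$, the layer is *exhausted*.

Skipping keeps $\|h_I\|$ of order $\kappa\sqrt{|I|}$, which allows the increment over $I$ to be estimated from only $b|I|$ samples. We call a layer *quiet* if all its Laplace variables have absolute value at most $1/16$.

**Lemma 1 (Properties of a quiet layer):**

1. At all times, $c_v\le B$ and $\|g_v\|\le1$. Every closed slot has $c_v\ge B/2$.
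2. At all times, $\|h_I\|\le2\kappa\sqrt{|I|}$. Every interval that has fired satisfies $\|h_I\|\ge\kappa\sqrt{|I|}$.
3. Fix the input sequence and the Laplace variables. Then the samples are independent, and $\mathbb E\langle f,\tilde z_v\rangle=\langle f,z_v\rangle$ for every odd $f$ and every slot $v$ that is reached or skipped.

*Proof:* See Appendix A.

### B. Proposed CNbA

Layer $\ell\in\{1,\dots,L\}$ is Layer$(B_\ell,b_\ell)$, where
$$B_*=\left\lceil\frac{2^{32}\Lambda^{11}}{\epsilon_Q^2}\right\rceil,\qquad B_\ell=2^{2^\ell}B_*,\qquad b_\ell=2^{20}\Lambda^7B_{\ell+1}.\tag{5}$$
Thus $B_{\ell+1}=B_\ell^2/B_*$ and $B_{L+1}\ge T$. Let $\eta_\ell=(3\cdot2^\ell-2)\gamma$, and let $\operatorname{rd}(\cdot)$ round to the nearest multiple of $\gamma$.

> **Algorithm 2: Cascaded Noising before Aggregation**
>
> *In round $t$, on query $q_t$:*
> 1. Set $a_{0,t}=q_t(D)+\nu_t$, where $\nu_t\sim\mathrm{Lap}(\gamma/\Lambda)$.
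> 2. For $\ell=1,\dots,L$, let $p_{\ell,t}$ be the value of $q_t$ on the current model of layer $\ell$.
>    - If $|a_{\ell-1,t}-p_{\ell,t}|\le\eta_{\ell-1}+\gamma$, set $s_{\ell,t}=0$ and $a_{\ell,t}=\operatorname{rd}(p_{\ell,t})$.
>    - Otherwise, set $s_{\ell,t}=\operatorname{sign}(a_{\ell-1,t}-p_{\ell,t})$ and $a_{\ell,t}=\operatorname{rd}(a_{\ell-1,t})$.
> 3. Return $a_{L,t}$.
> 4. Give each layer $\ell$ the input $s_{\ell,t}q_t$. If any layer is exhausted, halt.

At most $T+L(T+(J+4)V)$ Laplace variables are needed, and we regard them as drawn in advance. Let $\mathcal G$ be the event that all layers are quiet and $|\nu_t|\le\gamma$ for all $t$. Each variable violates its bound with probability $e^{-\Lambda}$. Hence, for large $C_0$,
$$\Pr[\mathcal G^c]+Le^{-\Lambda}\le\min\{\beta,\delta\}.\tag{6}$$

We now turn to privacy. The *history* of a run consists of all test outcomes and all samples in all layers. It determines every model and the halting time.

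**Lemma 2 (Privacy of the history):** Consider two experiments in which the inputs of the layers in each round are deterministic functions of the preceding history. Suppose that these functions agree except in one round, which is itself selected from the preceding history. Then the two histories are $(\epsilon_Q,\delta)$-close.

**Theorem 1 (Privacy of the queries):** CNbA is $(\epsilon_Q,\delta)$-query private.

*Proof:* See Appendix B for both statements.

On $\mathcal G$, the database corrects the first layer at most
$$M=B_1V=O\!\left(\frac{\Lambda^{17}}{\epsilon_Q^2\alpha^2}\right)\tag{7}$$
times. The next theorem charges only these exposures to the records.

**Theorem 2 (Privacy of the records):** CNbA is $(\epsilon_D,\delta)$-data private whenever
$$n\ge\frac{8\Lambda\sqrt{\Lambda M}}{\gamma\epsilon_D}.$$

*Proof:* See Appendix C.

## IV. Accuracy Analysis on CNbA

On $\mathcal G$, the comparisons in Algorithm 2 keep every returned answer accurate. The main task is to show that no layer is exhausted. We first consider a fixed input sequence and then adaptive queries.

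Fix a probability distribution $\mu$ on $\mathcal Y$. An input $f$ received during slot $v$ is *valid* if $f=0$ or $\langle f,\mu-\tilde z_v\rangle\ge\gamma$.

**Lemma 3 (Failure probability for fixed inputs):** Fix $\mu$, an input sequence, and Laplace variables for which Layer$(B,b)$ is quiet. The probability that the layer is exhausted and all inputs up to that time are valid is at most
$$\exp\left(-\frac{bV}{2^{12}J^2\kappa^2}\right).$$

*Proof:* See Appendix D.

A quiet layer accepts at most $BV$ nonzero inputs, whereas privacy permits $b$ to grow like $B^2$. The failure probability in Lemma 3 is therefore small enough for a union bound over all possible mistakes of a much larger layer. This gives the following theorem.

**Theorem 3 (Accuracy for adaptive queries):** CNbA is $(\alpha,\beta)$-accurate.

*Proof:* See Appendix E.

Substituting (7) and $\gamma\ge\alpha/(3\Lambda)$ into Theorem 2, and combining it with Theorems 1 and 3, proves our main result.

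**Theorem 4 (Error of CNbA):** There is an absolute constant $C$ such that, if
$$n\ \ge\ \frac{C}{\epsilon_D\,\epsilon_Q\,\alpha^2}\,\ln^{11}\frac{T|\mathcal X|}{\alpha\beta\delta},$$
then CNbA is $(\epsilon_D,\delta)$-data private, $(\epsilon_Q,\delta)$-query private and $(\alpha,\beta)$-accurate for $T$ adaptive linear queries. In particular, it achieves error $\tilde O\big((n\epsilon_D\epsilon_Q)^{-1/2}\big)$.

**Remark 1:** The exponent of $n$ is optimal. By [4], for every sufficiently small $\alpha$ there is a fixed family of counting queries, with $T$ and $|\mathcal X|$ polynomial in $1/\alpha$, for which accuracy $\alpha$ under $(1,o(1/n))$-DP requires $n=\tilde\Omega(\alpha^{-2})$. That bound holds offline and without query privacy. We do not claim that the logarithmic factors or the dependence on $\epsilon_Q$ are optimal.

**Remark 2:** Layer $\ell$ draws at most $b_\ell VJ^2$ samples, and $B_{L+1}\le B_*\max\{16,T^2\}$. Thus, under the condition of Theorem 4, CNbA uses a number of arithmetic and sampling operations polynomial in $n$, $T$ and $|\mathcal X|$.

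Table II compares the result with earlier bounds.

**Table II. Error for linear queries at constant $\epsilon_D,\epsilon_Q$**

| Mechanism | Queries | Query privacy under collusion | Error |
|---|---|---|---|
| [3] | Online, adaptive | No | $\tilde O(n^{-1/2})$ |
| [6] | Offline | Yes | $\tilde O(n^{-1/2})$ |
| [6] | Online, fixed in advance | Yes | $\tilde O(n^{-2/5})$ |
| CNbA | Online, adaptive | Yes | $\tilde O(n^{-1/2})$ |

## V. Private Online Classification with a Margin

In this section, we use one layer as a learning algorithm. Consider a fixed sequence of examples $(u_t,r_t)\in[-1,1]^d\times\{\pm1\}$. It has *margin* $\alpha$ if some $w$ with $\|w\|_1\le1$ satisfies $r_t\langle w,u_t\rangle\ge\alpha$ for all $t$. Without privacy, Winnow-type algorithms [19] make $O(\alpha^{-2}\log d)$ mistakes. Private online learners for finite classes and for halfspaces with a margin were given in [20], [21].

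**Corollary 1 (Mistake bound):** There is an online learner that publishes a linear classifier before each round, such that the sequence of classifiers is $(\epsilon,\delta)$-DP with respect to changing one example. On every fixed sequence with margin $\alpha$, with probability at least $1-\beta$ its number of mistakes is
$$O\!\left(\frac1{\epsilon^2\alpha^2}\ln^{17}\frac{Td}{\alpha\beta\delta}\right).$$

*Proof:* See Appendix F.

**Remark 3:** At constant $\epsilon$, privacy costs only logarithmic factors over the Winnow bound. Because the model is published, Corollary 1 assumes a fixed sequence. Theorem 4 allows adaptivity because CNbA keeps its models hidden.

## VI. Conclusions

We have shown that adaptive linear queries can be answered online with error $\tilde O(n^{-1/2})$ while protecting both the records and each query against colluding analysts. This settles the online question of [6] for linear queries and improves the earlier rate $\tilde O(n^{-2/5})$, which held only for fixed sequences. The proof rests on a private learner that withstands far more exposures than it makes mistakes. The corresponding question of [6] for nonlinear low-sensitivity queries is not resolved here.

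## Appendix A: Proof of Lemma 1

In a quiet layer, the two noises in any comparison have total magnitude at most $1/8$.

*Part 1.* If a slot test fires, then $c_v\ge5B/8$. If it does not, then $c_v<7B/8$, so the next input leaves $c_v\le7B/8+1\le B$. Also $\|g_v\|\le c_v/B\le1$.

*Part 2.* When a slot of $I$ becomes current, either $h_I=0$ or the test of $I$ did not fire on the present value of $\|h_I\|$. The current slot adds at most $1$ to this norm. Hence
$$\|h_I\|\le\tfrac32\kappa\sqrt{|I|}+\tfrac98\le2\kappa\sqrt{|I|}.$$
If $I$ fires, then $\|h_I\|\ge\frac32\kappa\sqrt{|I|}-\frac18\ge\kappa\sqrt{|I|}$, and $h_I$ never changes again.

*Part 3.* The tests do not use the samples. Once the inputs and Laplace variables are fixed, all $g_v$ are therefore deterministic, and the samples are independent.

Fix $(W,I)$ and write $\pi_\theta=\pi\big((h_{W,<I}+\theta h_I)/\sqrt{|W|}\big)$. By Part 2, the clipping is inactive, so
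$$\mathbb E[\xi f(y)\mid\theta]=\frac{\operatorname{Cov}_{\pi_\theta}(f,h_I)}{8\kappa\sqrt{|I|}}.$$
Moreover, $\frac{d}{d\theta}\langle f,\pi_\theta\rangle=\operatorname{Cov}_{\pi_\theta}(f,h_I)/\sqrt{|W|}$. Integrating over $\theta$ gives
$$\mathbb E\langle f,Z_{W,I}\rangle=\frac\gamma\kappa\sqrt{|W|}\,\langle f,\pi_1-\pi_0\rangle.\tag{8}$$

Every $W$ appearing in $\tilde z_v$ contains $v$. For each $W\ni v$, the left intervals $I\subsetneq W$ with $v\in I^+$ partition the slots of $W$ before $v$. Thus (8) telescopes over these intervals. Since $\langle f,\pi(0)\rangle=0$, summing over $W$ gives $\langle f,z_v\rangle$. $\square$

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Fix a history. In each experiment, it determines all inputs, all values fed to tests and all sampling distributions. Different tests use independent noise. The likelihood of the history is therefore a product with one factor for the outcome pattern of each test and one for each sample.

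Consider a layer with parameters $(B,b)$, and let $v^*$ be its current slot in the exceptional round. Between the two experiments, $g_{v^*}$ differs by at most $2/B$ in norm and $c_{v^*}$ by at most $1$. All other slots agree.

Only $J+2$ tests of the layer are affected, namely that of slot $v^*$ and those of the intervals containing it. Their values differ by at most $2/B$. By (1) and (2), the tests of all layers contribute at most
$$L(J+2)\frac{96\Lambda}{B_*}\le\frac{192\Lambda^3}{B_*}\le\frac{\epsilon_Q}2\tag{9}$$
to the log-likelihood ratio.

Now consider a sample for $(W,I)$. If $v^*\notin W$, its law is unchanged. Otherwise, the argument of $\pi$ changes by at most $2/(B\sqrt{|W|})$, so the log-probability of each of $y,y'$ changes by at most $4/(B\sqrt{|W|})$.

The mean of $\xi$ changes only if $v^*\in I$, and then by at most $1/(2B\kappa\sqrt{|I|})$. Since the mean lies in $[-\frac12,\frac12]$, the log-probability of $\xi$ changes by at most twice this amount. The log-likelihood ratio $X_i$ of the sample therefore satisfies
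$$|X_i|\le\Delta_i:=\frac{8\cdot\mathbf 1[v^*\in W]}{B\sqrt{|W|}}+\frac{\mathbf 1[v^*\in I]}{B\sqrt{|I|}}\le1 .$$
For samples drawn before the exceptional round, take $\Delta_i=0$. Then each $\Delta_i$ is determined by the preceding history.

There are $J$ non-singleton intervals $W\ni v^*$, each with at most $bJ|W|/2$ samples. There are at most $J^2$ pairs $(W,I)$ with $v^*\in I$, each with $b|I|$ samples. Using $(x+y)^2\le2x^2+2y^2$, the layer contributes at most $66J^2b/B^2$ to $\sum_i\Delta_i^2$. By (5), $b_\ell/B_\ell^2=2^{20}\Lambda^7/B_*$. Hence, over all layers and for every history,
$$\sum_i\Delta_i^2\le\frac{2^{27}\Lambda^{10}}{B_*}\le S:=\frac{\epsilon_Q^2}{32\Lambda}.$$

The conditional mean of $X_i$ is a relative entropy. It is at most the symmetrized relative entropy, which is at most $\Delta_i(e^{\Delta_i}-1)\le2\Delta_i^2$. Hoeffding's lemma then gives, for $u>0$,
$$\mathbb E[e^{uX_i}\mid\text{past}]\le\exp\big((2u+u^2/2)\Delta_i^2\big).$$
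Apply Markov's inequality to the resulting supermartingale with $u=\sqrt{2\Lambda/S}$. Except with probability $e^{-\Lambda}\le\delta$,
$$\sum_iX_i\le2S+\sqrt{2S\Lambda}\le\epsilon_Q/2.$$
Together with (9), this bounds the log-likelihood ratio by $\epsilon_Q$. The argument is symmetric in the two experiments. $\square$

*Proof of Theorem 1.* Fix $D$, the adversary's coins and all $\nu_t$. In a non-challenge round, the query is determined by earlier visible answers. Its answer and all inputs $s_{\ell,t}q_t$ are determined by that query and the current models.

By induction, all visible answers, the challenge round, the pair $(q^0,q^1)$ and all non-challenge inputs are the same functions of the history for $c=0$ and $c=1$. Lemma 2 applies, and the adversary's view is a post-processing of the history. Averaging over the fixed variables proves the theorem. $\square$

## Appendix C: Proof of Theorem 2

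Let $o_t=\bot$ if $s_{1,t}=0$ or the mechanism has already halted. Otherwise let $o_t=(s_{1,t},a_{1,t})$. Let $\Omega$ collect all randomness other than the $\nu_t$, including the adversary's coins. The law of $\Omega$ does not depend on $D$, and the view is a function of $(\Omega,o_1,\dots,o_T)$ alone. It suffices to bound the log-likelihood ratio of this tuple for neighboring databases $D,D'$.

Condition on $\Omega$ and $o_1,\dots,o_{t-1}$, and let $P,P'$ be the two laws of $o_t$. They are post-processings of the Laplace mechanism, so
$$r:=P'/P\in[e^{-\Delta},e^\Delta],\qquad\Delta=\frac{2\Lambda}{n\gamma}\le\frac{\epsilon_D}{4\sqrt{\Lambda M}}.$$
Put $a=P(o_t\ne\bot)$ and $a'=P'(o_t\neq\bot)$. Then $|a-a'|\le(e^\Delta-1)\min\{a,1-a\}$, and consequently
$$\mathbb E_P(r-1)^2\le a(e^\Delta-1)^2+\frac{(a-a')^2}{1-a}\le2a(e^\Delta-1)^2 .$$

Let $u=2\Lambda/\epsilon_D\ge1$. Since $M\ge25\Lambda$, we have $u\Delta\le1/10$. Taylor's theorem gives
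$$r^{-u}\le1-u(r-1)+e^{0.3}u^2(r-1)^2 .$$
Using $\mathbb E_Pr=1$ and $(e^\Delta-1)^2\le1.11\Delta^2$, we obtain $\mathbb E_Pr^{-u}\le1+3au^2\Delta^2$. Since $r^{-u}\ge e^{-0.1}$ and $4u^2\Delta^2\le0.04$, it follows that
$$\mathbb E_P\Big[r^{-u}e^{-4u^2\Delta^2\mathbf 1[o_t\ne\bot]}\Big]\le1+3au^2\Delta^2-ae^{-0.1}\big(1-e^{-4u^2\Delta^2}\big)\le1 .$$

Let $X$ be the total log-likelihood ratio and let $A$ be the number of rounds with $o_t\neq\bot$. Iterating the last inequality gives $\mathbb E\,e^{uX-4u^2\Delta^2A}\le1$. Thus, except with probability $e^{-\Lambda}$,
$$X\le4u\Delta^2A+\Lambda/u.$$

On $\mathcal G$, a zero query has $s_{1,t}=0$. Every round counted by $A$ therefore gives layer 1 a nonzero input, and Lemma 1 yields $A\le B_1V=M$. By (6), except with probability $\delta$,
$$X\le4u\Delta^2M+\Lambda/u\le\epsilon_D/2+\epsilon_D/2 .$$
The same argument applies with $D$ and $D'$ exchanged. $\square$

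## Appendix D: Proof of Lemma 3

Whether the layer is exhausted depends only on the fixed inputs and Laplace variables, so we may assume that it is. Let $g_v$ and $h_I$ denote their final values, which are deterministic. Let $V_s$ be the number of skipped slots, and define
$$\Gamma=\sum_{v=1}^V\langle g_v,\tilde z_v\rangle .$$
We show that validity of all inputs forces $\Gamma$ far below its mean.

*The mean of $\Gamma$.* Let $\psi(h)=\ln\big(|\mathcal Y|^{-1}\sum_ye^{h(y)}\big)$. We have $\psi(0)=0$, and $\psi(h)\ge\|h\|-\ln|\mathcal Y|$ for odd $h$. By Hoeffding's lemma,
$$\psi(h+g)\le\psi(h)+\langle g,\pi(h)\rangle+\|g\|^2/2 .$$
Apply this inequality successively to the increments $g_v/\sqrt{|W|}$ for $v\in W$, sum, and multiply by $|W|$. Since $\|g_v\|\le1$,
$$\sqrt{|W|}\sum_{v\in W}\Big\langle g_v,\pi\Big(\frac{h_{W,<v}}{\sqrt{|W|}}\Big)\Big\rangle\ \ge\ \sqrt{|W|}\,\|h_W\|-|W|\big(\ln|\mathcal Y|+\tfrac12\big).$$

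We now sum over all dyadic $W$. Their lengths add up to $(J+1)V$, so by (2) the subtracted terms total at most $\Lambda^2V=\kappa V/8$. Every skipped slot lies in an interval that fired, and each such interval satisfies $\sqrt{|W|}\,\|h_W\|\ge\kappa|W|$. The positive terms therefore total at least $\kappa V_s$. By (3) and Lemma 1,
$$\mathbb E\,\Gamma\ge\gamma V_s-\gamma V/8.\tag{10}$$

*The effect of validity.* Each of the $V-V_s$ closed slots contains at least $B/2$ nonzero inputs. If all inputs are valid, then
$$\sum_v\langle g_v,\mu-\tilde z_v\rangle\ge\gamma(V-V_s)/2.$$
By Lemma 1 and the choice of $V$,
$$\sum_v\langle g_v,\mu\rangle\le\|h_{\{1,\dots,V\}}\|\le2\kappa\sqrt V\le\gamma V/8 .$$
Hence $\Gamma\le\gamma V/8-\gamma(V-V_s)/2$. Together with (10), this gives
$$\mathbb E\,\Gamma-\Gamma\ge\gamma V/4.\tag{11}$$

*Concentration.* By (4), $\Gamma=\sum_{(W,I)}\langle h_{I^+},Z_{W,I}\rangle$. This is a sum of at most $bVJ^2/2$ independent terms, one for each sample. Each has absolute value at most
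$$\frac{8\gamma}{b\sqrt{|I|}}\cdot2\kappa\sqrt{|I|}=\frac{16\gamma\kappa}b .$$
By Hoeffding's inequality, (11) has probability at most
$$\exp\left(-\frac{(\gamma V/4)^2}{bVJ^2(16\gamma\kappa/b)^2}\right)=\exp\left(-\frac{bV}{2^{12}J^2\kappa^2}\right).\qquad\square$$

## Appendix E: Proof of Theorem 3

Fix $D$, the adversary's coins, and Laplace variables satisfying $\mathcal G$.

*Answers are accurate and inputs are valid.* We show by induction on $\ell$ that $|a_{\ell,t}-q_t(D)|\le\eta_\ell$. For $\ell=0$, this is $|\nu_t|\le\gamma$. If $s_{\ell,t}=0$, the error is at most
$$\eta_{\ell-1}+(\eta_{\ell-1}+\gamma)+\gamma/2\le\eta_\ell .$$
If $s_{\ell,t}\ne0$, the error is at most $\eta_{\ell-1}+\gamma/2\le\eta_\ell$, and in addition
$$s_{\ell,t}\big(q_t(D)-p_{\ell,t}\big)\ge|a_{\ell-1,t}-p_{\ell,t}|-\eta_{\ell-1}>\gamma .$$

Thus every returned answer has error at most $\eta_L\le\alpha$. Every input is valid for $\mu_D$, and it is nonzero whenever $s_{\ell,t}\ne0$. By Lemma 1, at most $B_\ell V$ rounds have $s_{\ell,t}\neq0$. It remains to bound the probability of halting.

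*Counting exposures.* Fix $\ell$, and fix the sampling randomness of every other layer. The run is now a function of the random tape $\omega$ from which layer $\ell$ draws its samples. Put $E=B_{\ell+1}V$. We assign to each run a *code* consisting of two lists.

- The first contains $(t,s_{\ell,t},0)$ for each round with $s_{\ell,t}\ne0$.
- If $\ell<L$, the second contains $(t,s_{\ell+1,t},a_{\ell+1,t})$ for each round with $s_{\ell+1,t}\ne0$. If $\ell=L$, it contains $(t,1,a_{L,t})$ for every round of the run.

Each list has at most $E$ entries, where for $\ell=L$ we use $T\le B_{L+1}$. The last component of an entry is a multiple of $\gamma$ in $[-2,2]$, so an entry has at most $10T/\gamma$ possible values. By (2), the number of codes is at most
$$(1+10T/\gamma)^{2E}\le e^{2\Lambda E}.$$

*The code determines the inputs.* Pad the input sequence of layer $\ell$ with zeros after the run ends. We claim that two runs with the same code have the same padded sequence.

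Suppose that both runs reach round $t$, with the same earlier answers and the same earlier inputs to layers $\ell+1,\dots,L$. They then have the same query $q_t$, and these layers have the same models. If $\ell=L$, the answer is listed in the code. If $\ell<L$, then either $(s_{\ell+1,t},a_{\ell+1,t})$ is listed, or it equals $(0,\operatorname{rd}(p_{\ell+1,t}))$. In both cases it agrees between the runs, and it determines the remaining comparisons and the answer.

The first list determines $s_{\ell,t}$, so the inputs of layer $\ell$ also agree, and the induction continues. If either run ends, the first list contains no later round, and both sequences are zero from then on. This proves the claim.

*Union bound.* Each code that occurs thus specifies one input sequence, which does not depend on $\omega$. If layer $\ell$ is exhausted, then $\omega$ lies in the event of Lemma 3 for one of these sequences. By (2) and (5),
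$$\frac{b_\ell V}{2^{12}J^2\kappa^2}\ge\frac{2^{20}\Lambda^7E}{2^{18}\Lambda^6}=4\Lambda E .$$
Hence layer $\ell$ is exhausted with probability at most $e^{2\Lambda E}e^{-4\Lambda E}\le e^{-\Lambda}$. Averaging over the fixed variables, summing over $\ell$ and applying (6) bounds the total failure probability by $\beta$. $\square$

## Appendix F: Proof of Corollary 1

Take $\mathcal X=\{1,\dots,d\}$ and $\epsilon_Q=\epsilon$, and regard $u_t$ as a query. Run layer 1 alone and publish its model $\tilde z$, which is a linear classifier. Give it the input $r_tu_t$ if $r_t\langle u_t,\tilde z\rangle\le0$, and zero otherwise. After exhaustion, publish zero.

Each input depends only on the history and the current example. Lemma 2, whose proof applies unchanged to one layer, gives privacy.

Now suppose that $w$ has margin $\alpha$. Let $\mu$ place mass $|w_j|$ on $(j,\operatorname{sign}w_j)$, and split any remaining mass equally between $(1,+1)$ and $(1,-1)$. Then $\langle u_t,\mu\rangle=\langle w,u_t\rangle$, so every input is valid because $\alpha\ge\gamma$.

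The examples are fixed. On $\mathcal G$, the input sequence is therefore determined by a set of at most $M$ rounds, which leaves at most $(T+1)^M\le e^{\Lambda M}$ possibilities. The exponent in Lemma 3 is at least $4\Lambda B_2V\ge4\Lambda M$. By a union bound and (6), with probability at least $1-\beta$ the layer is quiet and is never exhausted. Every mistake then produces a nonzero input, so there are at most $M$ mistakes, and (7) gives the bound. $\square$
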